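# Rate-Optimal Estimation and Inference in Network Models with Nonparametric Unobserved Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeleneev (2026) showed that covariate effects in a dyadic regression are identified when the agents' fixed effects interact through an unknown function. In a network of $n$ agents, the guaranteed error of his estimator is at best of order $(\ln n/n)^{1/3}$. Under the assumptions of his main theorem, we construct an estimator with error of order $n^{-1}$. This rate cannot be improved even when the fixed effects are known. The estimator is asymptotically normal, needs no bias correction, and has consistent standard errors. The covariates may be discrete or continuous, the heteroskedasticity is unrestricted, and the coupling function may be non-differentiable. The same conclusions hold for two-dimensional fixed effects, and in every dimension for a sufficiently smooth coupling function under a corresponding rank condition. The construction combines local principal components with matching weights that are affine in each outcome.

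**Keywords:** network data, homophily, fixed effects, optimal rate, confidence intervals

## 1 Introduction

Agents who resemble each other in observed ways often resemble each other in unobserved ways too. A regression of network outcomes on observed similarity then confounds the two. To separate them, Zeleneev (2026) studies the model

$$Y_{ij}=W_{ij}'\beta_0+g(\xi_i,\xi_j)+\varepsilon_{ij},\qquad W_{ij}=w(X_i,X_j)\in\mathbb R^p. \tag{1.1}$$

The characteristics $X_i$ and the function $w$ are known to the researcher. The fixed effects $\xi_i\in\mathbb R^d$ and the coupling function $g$ are not. Two features make the problem hard: the regressors have no variation beyond that of the $X_i$, and $g$ may have kinks, as $g(u,v)=-|u-v|$ does.

Zeleneev's estimator matches agents on an estimated pseudo-distance and pools their pairwise-difference regressions. His Theorem 1, stated for $d=1$, bounds its error by

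$$O_p\Big(h_n^2+\frac{R_n^{-1}}{h_n}+\frac{R_n^{-1}}{h_n^2}\Big(\frac{\ln n}{n}\Big)^{1/2}+n^{-1}\Big), \tag{1.2}$$

where $h_n$ is a bandwidth and $R_n^{-1}$ is the error in the squared pseudo-distances. To bring (1.2) down to $n^{-1}$ one would need $R_n$ of order at least $n^{3/2}$. The available first steps give at most $R_n=(n/\ln n)^{1/2}$. The resulting rate is $(\ln n/n)^{1/3}$ when the errors are homoskedastic or $X$ is discrete, and it is slower otherwise. That paper leaves the optimal rate and the construction of confidence intervals open.

We settle both questions. Under the same conditions on the model, Theorem 2 gives a feasible estimator $\hat\beta$ and a variance estimator $\hat{\mathbb V}$ with

$$\hat\beta-\beta_0=O_p(n^{-1}),\qquad \hat{\mathbb V}^{-1/2}(\hat\beta-\beta_0)\xrightarrow{d}N(0,I_p).$$

The second statement also requires the error variances to be bounded away from zero. Since there are $\binom n2$ outcomes, $n^{-1}$ is the parametric rate, and a matching lower bound holds. Theorem 2 covers $d=2$ as well. Theorem 3 treats every $d$. If $g$ is smooth of order $s>d^2/4$ and a corresponding rank condition holds, it gives the same rate and limit law.

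This paper builds on several earlier ideas. Comparing two agents through inner products with the outcomes of third agents is due to Zhang, Levina and Zhu (2017), and Auerbach (2022) uses an $L^2$ version close to ours. Estimating tangent spaces by local principal components goes back at least to Zhang and Zha (2004). Feng (2023) develops that method for nonlinear factor models, with separate data for matching and for extracting components, and allows for high-rank regressors. Feng (2023) and Freeman and Kristensen (2026b) also give conditions, for differentiable $g$, under which observable features separate the fixed effects. Our Lemma A.1 is a result of that kind.

Our weights play the role of the deconvoluting kernels of Stefanski and Carroll (1990), but they need no knowledge of the error law. They rest on the classical fact that multilinear statistics are unbiased for the same functions of the means; see Chang and Kuchibhotla (2026) for recent work. Replacing a complex exponential by a product of affine factors is a device from McLeish (1974). The resulting polynomial is a version of the matching polynomial of Heilmann and Lieb (1972).

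Panel analogues of (1.1) are studied by Freeman and Weidner (2023), Beyhum and Mugnier (2024) and Freeman and Kristensen (2026a). The latter two obtain normal limits at the parametric rate. This line of work uses a smooth $g$ and non-collinearity conditions that exclude regressors of bounded rank; see also Freeman and Kristensen (2026b, Section 2). Chen and Freeman (2026) retain low-rank exogenous variation in the regressors. They start from a preliminary estimator and treat heterogeneity of finite rank, with a variant for smooth $g$. To our knowledge, none of these results gives the rate $n^{-1}$ or a limit law under Zeleneev's assumptions.

Section 2 presents the model and the main ideas. Section 3 defines the estimator, and Section 4 gives its large sample theory. Section 5 treats higher dimensions. Appendix A contains the proofs, and Appendix B gives examples.

## 2 The Semiparametric Model

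### 2.1 The model

We observe $\{X_i\}_{i\le n}$ and $\{Y_{ij}\}_{i\ne j}$ generated by (1.1). Throughout, $|\cdot|$ denotes the Euclidean norm, the operator norm or cardinality.

**Assumption 1.**

(i) The random vectors $Z_i=(X_i,\xi_i)$ are i.i.d., and $\xi_i$ lies in a compact set $\mathcal E\subset\mathbb R^d$.

(ii) Given all the $Z_i$, the errors $\varepsilon_{ij}=\varepsilon_{ji}$, $i<j$, are independent with mean zero. The law of $\varepsilon_{ij}$ is determined by $(Z_i,Z_j)$ and satisfies $\mathbb E[e^{t\varepsilon_{ij}}|Z_i,Z_j]\le e^{Ct^2}$ for all $t$.

(iii) The functions $w$ and $g$ are measurable, symmetric and bounded, and $g$ is Lipschitz.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2=L^2(P_Z)$. We regard $g_u=g(u,\cdot)$ and the components of $w_x=w(x,\cdot)$ as elements of $L^2$. For a parameter space $\mathcal B\subseteq\mathbb R^p$, which may be all of $\mathbb R^p$, Zeleneev's pseudo-distance is

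$$d_{ij}=\inf_{\beta\in\mathcal B}\big\|g_{\xi_i}-g_{\xi_j}-(w_{X_i}-w_{X_j})'(\beta-\beta_0)\big\|.$$

### 2.2 Removing the matching bias: main insights

This subsection is informal. If $|\xi_i-\xi_j|\approx h$, the regression of $Y_{ik}-Y_{jk}$ on $W_{ik}-W_{jk}$ omits the term $g_{\xi_i}-g_{\xi_j}$, which has size $h$. Three observations make its effect smaller than $n^{-1}$.

First, $d_{ij}^2$ is quadratic in $|\xi_i-\xi_j|$. An error of $n^{-1/2}$ in it therefore hides all distances below $n^{-1/4}$. Inner products between agents' outcome vectors are estimated equally well, and they respond linearly to $\xi_i$. They allow $h$ to be almost as small as $n^{-1/2}$.

Second, the omitted term changes sign when $\xi_i$ and $\xi_j$ are exchanged. If the expected weight of a pair is a symmetric function of $(\xi_i,\xi_j)$, the bias falls from $h$ to $h^2$. Ordinary kernel weights lack this property, because their means depend on the error law, which may vary arbitrarily with $(X_i,\xi_i)$. A weight that is affine in each outcome has a mean that depends only on the means of the outcomes.

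Third, $h^2$ still exceeds $n^{-1}$. However, the omitted term lies close to the tangent space of $u\mapsto g_u$. Projecting out an estimate of that space multiplies the bias by a further negative power of $n$. The same factor multiplies the error inherited from a preliminary estimator, so finitely many updates suffice.

## 3 Estimation of the Semiparametric Model

Fix an integer $L\ge1$ and let $m=\lfloor n/(5L+5)\rfloor$. Without looking at the data, form $L+1$ disjoint groups of $5m$ agents. Group $0$ produces a preliminary estimator $\hat\beta^{(0)}$. Group $\ell$ updates $\hat\beta^{(\ell-1)}$ to $\hat\beta^{(\ell)}$, and we report $\hat\beta=\hat\beta^{(L)}$. Only outcomes within a group are used, so the groups are independent.

Split each group into five blocks of size $m$: anchors $\mathcal A$, pivots $\mathcal P$, matched agents $\mathcal I$, and two sets of partners $\mathcal J_1,\mathcal J_2$. For a partner $k$ and an array $y=(y_k)$, put

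$$\mu_k=m^{-1/2}(Y_{ak},W_{ak}')'_{a\in\mathcal A}\in\mathbb R^{(p+1)m},\qquad M_1y=\frac1m\sum_{k\in\mathcal J_1}\mu_ky_k,\qquad M_2y=\frac1m\sum_{k\in\mathcal J_2}\mu_ky_k.$$

For a function $r$ of $Z$, the symbols $M_1r$ and $M_2r$ refer to $y_k=r(Z_k)$.

### 3.1 Updating an estimate of $\beta_0$

Let $b$ be the current estimate, and let $h,H_0,H,\tau>0$ be tuning parameters. For $i\in\mathcal I\cup\mathcal P$, define

$$D_{ik}=Y_{ik}-W_{ik}'b,\qquad S_i=M_1D_i,\qquad U_i=M_2D_i,\qquad V_i=\frac1m\sum_{k\in\mathcal J_2}\mu_kW_{ik}',$$

where $D_i=(D_{ik})_k$.

**Step 1: Matching weights.** Let $\iota=\sqrt{-1}$ and let $\omega$ be a standard normal vector. For real vectors $z_1,\dots,z_m$ of the same dimension as $\omega$, define

$$\mathcal K(z_1,\dots,z_m)=\mathbb E_\omega\prod_{k=1}^m(1+\iota\,\omega'z_k).$$

This is a real polynomial, affine in each $z_k$. It approximates $\exp(-|\sum_kz_k|^2/2)$ when $\sum_k|z_k|^2$ is small. The weight of agent $i\in\mathcal I$ at pivot $c\in\mathcal P$ is

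$$K_{ci}=\mathcal K\Big(\Big\{\frac{\mu_k(D_{ik}-D_{ck})}{mh}\Big\}_{k\in\mathcal J_1}\Big).$$

**Step 2: Local projections.** For $l\in\mathcal P$, let $N_l=\{l'\in\mathcal P:|S_{l'}-S_l|\le H_0\}$, and let $\bar U_l$ be the average of $U_{l'}$ over $N_l$. Call $l$ *typical* if $|N_l|\ge\max_{l'}|N_{l'}|/\ln n$.

For $c\in\mathcal P$, let $\mathcal N_c$ be the set of typical pivots $l$ with $|S_l-S_c|\le H$. Call $c$ *retained* if it is typical and $|\mathcal N_c|\ge\max_{c'}|\mathcal N_{c'}|/\ln n$. For retained $c$, form

$$\hat\Sigma_c=\frac1{|\mathcal N_c|}\sum_{l\in\mathcal N_c}(\bar U_l-\bar U_c)(\bar U_l-\bar U_c)'.$$

Let $\Pi_c$ be the orthogonal projection onto the span of the eigenvectors of $\hat\Sigma_c$ with eigenvalues at most $\tau^2$. Set $\Pi_c=0$ for all other pivots.

**Step 3: Regression.** For $i\in\mathcal I$ and $k\in\mathcal J_2$, define the instrument

$$\phi_{ik}=\frac1{m^2h^{2d}}\sum_{c\in\mathcal P}\sum_{j\in\mathcal I}K_{ci}K_{cj}(V_i-V_j)'\Pi_c\mu_k\in\mathbb R^p.$$

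With sums over $\mathcal I\times\mathcal J_2$, the update is

$$\hat\beta(b)=\hat A_n^{-1}\frac1{m^2}\sum_{i,k}\phi_{ik}Y_{ik},\qquad \hat A_n=\frac1{m^2}\sum_{i,k}\phi_{ik}W_{ik}'. \tag{3.1}$$

If $\hat A_n$ is singular, set $\hat\beta(b)=b$.

For standard errors, let $\hat\varepsilon_{ik}$ be $D_{ik}$ minus the average of $D_{lk}$ over the $\lceil\sqrt m\rceil$ pivots $l$ whose $S_l$ are closest to $S_i$. Put

$$\hat{\mathbb V}=m^{-2}\hat A_n^{-1}\hat\Omega_n\hat A_n^{-1},\qquad \hat\Omega_n=\frac1{m^2}\sum_{i,k}\phi_{ik}\phi_{ik}'\hat\varepsilon_{ik}^2. \tag{3.2}$$

The factor $h^{-2d}$ cancels in $\hat\beta(b)$ and $\hat{\mathbb V}$, so $d$ matters only for the choice of tuning parameters.

### 3.2 The preliminary estimator

In group $0$, for $i<j$ in $\mathcal I$, regress $\Delta Y_k=Y_{ik}-Y_{jk}$ on $\Delta W_k=W_{ik}-W_{jk}$ over $k\in\mathcal J_1$. Denote the coefficient by $\hat b_{ij}$. Call the pair *admissible* if $\lambda_{\min}(m^{-1}\sum_k\Delta W_k\Delta W_k')\ge1/\ln n$ and $\hat b_{ij}\in\mathcal B$.

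Let $\hat\beta^{(0)}$ be the coefficient $\hat b_{ij}$ of an admissible pair that minimizes

$$\hat d^*_{ij}=\big|M_1(\Delta Y_k-\Delta W_k'\hat b_{ij})_{k}\big|.$$

If no pair is admissible, set $\hat\beta^{(0)}=0$.

## 4 Large Sample Theory

We use conditions indexed by a number $\gamma\in[0,1]$ and an integer $s\ge2$. The leading case is $\gamma=1$ and $s=2$.

**Assumption 2.** Given $X=x$, the vector $\xi$ has a Lebesgue density $f(\cdot|x)\le\bar f$. For all $t\in\mathbb R^d$,
$$\mathbb E\int|f(u+t|X)-f(u|X)|\,du\le C|t|^\gamma.$$

The densities may jump and may approach zero. For $\gamma=0$ the displayed condition is vacuous.

**Assumption 3.** There are bounded measurable functions $G_\alpha$ on $\mathcal E^2$, indexed by the multi-indices of orders $1,\dots,s-1$, such that
$$R_\varrho(v,\xi)=\sup_{u\in\mathcal E,\,|u-v|\le\varrho}\Big|g(u,\xi)-g(v,\xi)-\sum_\alpha G_\alpha(v,\xi)(u-v)^\alpha\Big|$$
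satisfies $\mathbb E R_\varrho(v,\xi_k)\le C\varrho^s$ for all $v\in\mathcal E$ and $\varrho\le1$. For $\alpha$ of order one, the map $v\mapsto G_\alpha(v,\cdot)$ is continuous into $L^2$.

The remainder has to be small only on average. For $s=2$ this allows kinks.

Let $\mathbb T_v\subset L^2$ be the span of the $G_\alpha(v,\cdot)$. Define the overlap measure
$$\nu(dx,d\tilde x,dv)=f(v|x)f(v|\tilde x)\,P_X(dx)P_X(d\tilde x)\,dv.$$

**Assumption 4.**

(i) $\beta_0$ is interior to $\mathcal B$, and $d_{ij}\ge\kappa_0|\xi_i-\xi_j|$ almost surely for some $\kappa_0>0$.

(ii) On a set of triples $(x,\tilde x,v)$ of positive $\nu$-measure, $(w_x-w_{\tilde x})'\psi\notin\mathbb T_v$ for every nonzero $\psi\in\mathbb R^p$.

Part (ii) asks for agents with a common fixed effect whose covariate difference cannot be imitated by the derivatives of $g$.

Write Z1–Z6 for Assumptions 1–6 of Zeleneev (2026). These are the hypotheses of his Theorem 1, and Z5 concerns only his kernel and bandwidth. We take $\beta_0$ to be interior to his parameter space, which is automatic when $\mathcal B=\mathbb R^p$.

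**Lemma 1.** *Z1–Z4 and Z6 imply Assumptions 1–4 with $d=1$, $s=2$ and $\gamma=1$.*

### 4.1 Rate of convergence for one update

Put $\vartheta=1/\max\{d,2\}$. Write $a_n\ll b_n$ if $a_n/b_n=O(n^{-\eta})$ for some $\eta>0$.

**Theorem 1.** *Let Assumptions 1–4 hold. Let $b$ be independent of the group used for the update, with $\mathbb P(|b-\beta_0|\le\delta)\to1$. Suppose that the deterministic sequences $\delta,h,H_0,H,\tau$ satisfy*

$$\delta+n^{-\vartheta}\ll h\le H_0\ll H\ll1,\qquad \delta+H^s+n^{-1}H_0^{-d/2}\ll\tau. \tag{4.1}$$

*Then, for some constant $C$,*

$$\hat\beta(b)-\beta_0=O_p(n^{-1}+r_n),\qquad r_n=(\ln n)^C\,\frac\tau H\,(h^{1+\gamma}+\delta). \tag{4.2}$$

*If in addition $r_n=o(n^{-1})$ and*

$$\mathbb E[\varepsilon_{ij}^2|Z_i,Z_j]\ge\underline\sigma^2>0\quad\text{a.s.}, \tag{4.3}$$

*then $\hat{\mathbb V}^{-1/2}(\hat\beta(b)-\beta_0)\xrightarrow{d}N(0,I_p)$ and $\hat{\mathbb V}=O_p(n^{-2})$.*

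In (4.2), $h^{1+\gamma}$ is the matching bias after cancellation, and $\delta$ is the error of the current estimate. The projections multiply both by $\tau/H$.

### 4.2 Rate of convergence for the preliminary estimator

**Lemma 2.** *Under Assumptions 1–4, $\hat\beta^{(0)}-\beta_0=O_p(n^{-\vartheta+\eta})$ for every $\eta>0$.*

### 4.3 The optimal rate and inference

For the main result, take $L=2$. Use $h=H_0=n^{-0.4}$ in both updates, and

$$(H,\tau)=(n^{-0.25},n^{-0.49})\text{ in the first},\qquad (H,\tau)=(n^{-0.3},n^{-0.59})\text{ in the second}. \tag{4.4}$$

Compute $\hat{\mathbb V}$ in the last update.

**Theorem 2.** *Let Assumptions 1–4 hold with $d\le2$, $s=2$ and $\gamma=1$. In particular, Z1–Z4 and Z6 suffice.*

*(i) With the choices above, $\hat\beta-\beta_0=O_p(n^{-1})$.*

*(ii) If (4.3) also holds, then $\hat{\mathbb V}^{-1/2}(\hat\beta-\beta_0)\xrightarrow{d}N(0,I_p)$ and $\hat{\mathbb V}=O_p(n^{-2})$.*

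*(iii) Let $\mathcal B=\mathbb R^p$, let the errors be standard normal, and put $\bar w=\sup|w|$. Fix $g$ and $P_Z$, and let $|\beta_1-\beta_0|=1/(\bar wn)$. Every estimator $\tilde\beta$, including one that uses $g$ and the $\xi_i$, satisfies*
$$\max_{j\in\{0,1\}}\mathbb P_{\beta_j}\Big(|\tilde\beta-\beta_j|\ge\frac1{2\bar wn}\Big)\ge\frac14.$$

Thus the usual Wald intervals are asymptotically valid and have length of order $n^{-1}$. The theorem needs no discreteness of $X$, no continuity of $w$ or of the error variance, and no lower bound on the density of $\xi$.

**Remark 4.1.** As in Zeleneev (2026), the limits are taken at a fixed data generating process. Sample splitting inflates the variance by a constant factor, and we make no efficiency claim. The exponents in (4.4) are convenient for the proof and have not been calibrated for finite samples.

## 5 Extension to Fixed Effects of Any Dimension

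Define
$$\theta=\min\Big\{\frac2{2s+d},\frac1d\Big\},\qquad \rho=(s-1)\theta+(1+\gamma)\vartheta.$$

**Theorem 3.** *Let Assumptions 1–4 hold and fix $\rho'<\rho$. There are an integer $L$ and tuning sequences, depending only on $(d,s,\gamma,\rho')$, such that*
$$\hat\beta-\beta_0=O_p(n^{-1}+n^{-\rho'}).$$
*If $\rho'>1$ and (4.3) holds, then $\hat{\mathbb V}^{-1/2}(\hat\beta-\beta_0)\xrightarrow{d}N(0,I_p)$.*

The tuning is given in (A.10). For $d\ge2$, we have $\rho>1$ if $\gamma=1$ and $s>d^2/4$. If the densities are merely bounded, $s>d(d+1)/2$ suffices. Assumption 4(ii) becomes stronger as $s$ grows, but it holds for every $s$ in the homophily design of Appendix B.

For $s=2$ and $\gamma=1$, the exponent is $\rho=20/21$ when $d=3$ and $\rho=3/d$ when $d\ge4$. The multivariate version of (1.2) requires $nh_n^d/\ln n\to\infty$, so it is never below $n^{-2/d}$. Theorem 3 therefore improves on it in these dimensions too. We do not claim that $\rho$ is optimal when $\rho\le1$.

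## Appendix A: Proofs

The positive constants $C$ and $\kappa$ may change from line to line and do not depend on $n$ or on the agents. All statements are for large $n$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-N})$ for every $N$. We write $\tilde O(a_n)$ for a quantity that is w.o.p. at most $(\ln n)^Ca_n$ in norm, simultaneously for all its indices and arguments. The support of $\xi$ is $\mathcal S$. The Bernstein and Remez inequalities are stated in Section A.6.

### A.1 Auxiliary lemmas

Assumptions 1–4 are in force in Sections A.1–A.4. The population counterpart of $|M_1r|$ and $|M_2r|$ is the seminorm given by
$$\|r\|_*^2=\int\Big(\langle w_x'\beta_0+g_u,r\rangle^2+|\langle w_x,r\rangle|^2\Big)P_Z(dx,du).$$
It satisfies $\|r\|_*\le C\|r\|$.

**Lemma A.1.**

*(i) For every $\eta>0$ there is $C_\eta$ such that, for all $r\in L^2$ and $u,v\in\mathcal S$,*
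$$|\langle r,g_u-g_v\rangle|\le(\eta\|r\|+C_\eta\|r\|_*)\,|u-v|.$$

*(ii) $\|g_u-g_v\|_*\ge\kappa|u-v|$ for all $u,v\in\mathcal S$.*

*(iii) There are a set $\Gamma$ with $\nu(\Gamma)>0$ and a set $\Lambda$ of multi-indices with the following property. For $(x,\tilde x,v)\in\Gamma$, the functions $\{G_\alpha(v,\cdot)\}_{\alpha\in\Lambda}$ form a basis of $\mathbb T_v$, and for all $(\psi,t)$,*
$$\Big\|(w_x-w_{\tilde x})'\psi-\sum_{\alpha\in\Lambda}t_\alpha G_\alpha(v,\cdot)\Big\|_*\ge\kappa|(\psi,t)|.$$

*Proof.* Let $\mathbb O=\{r:\|r\|_*=0\}$. Each $r\in\mathbb O$ is orthogonal to $w_x$ and $g_u$ for almost all $(x,u)$. By continuity, $g_u\perp\mathbb O$ for all $u\in\mathcal S$. Since $\mathbb O$ is separable, $w_x\perp\mathbb O$ for almost all $x$.

(i) We have $R_\varrho\le C\varrho$, so $\|R_\varrho(v,\cdot)\|^2\le C\varrho^3$. Let $G$ be the vector of first-order coefficients. Uniformly in $u$ and $v$,
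$$\|g_u-g_v-G(v,\cdot)'(u-v)\|\le C|u-v|^{3/2}. \tag{A.1}$$
By (A.1) and the continuity of $v\mapsto G(v,\cdot)$, the secants $(g_u-g_v)/|u-v|$ with $u\ne v$ in $\mathcal S$ form a relatively compact subset of $L^2$.

We now argue as in Ehrling's lemma. If (i) fails, there are unit vectors $r_N$ and secants $\sigma_N$ with $|\langle r_N,\sigma_N\rangle|>\eta+N\|r_N\|_*$. Hence $\|r_N\|_*\to0$. Along a subsequence, $\sigma_N\to\sigma$ in norm and $r_N\to r$ weakly. Weak lower semicontinuity gives $r\in\mathbb O$, while $\sigma\perp\mathbb O$. This contradicts $|\langle r,\sigma\rangle|\ge\eta$.

(ii) Let $r=g_u-g_v$. Assumption 4(i) and continuity give $\|r\|\ge\kappa_0|u-v|$ on $\mathcal S^2$. Part (i) with $\eta=\kappa_0/2$ then gives $\|r\|^2/2\le C\|r\|_*|u-v|$, which proves (ii).

(iii) Take a triple as in Assumption 4(ii). After discarding a $\nu$-null set, we may assume that $w_x,w_{\tilde x}\perp\mathbb O$ and that $v$ is a Lebesgue density point of $\mathcal S$. Choose a basis of $\mathbb T_v$ among the $G_\alpha(v,\cdot)$. Suppose that the function $y$ inside the seminorm in (iii) belongs to $\mathbb O$.

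The function $y$ is bounded and orthogonal to $g_u-g_v$ for $u\in\mathcal S$. Assumption 3 therefore gives
$$\sum_\alpha\langle y,G_\alpha(v,\cdot)\rangle(u-v)^\alpha=O(|u-v|^s),\qquad u\in\mathcal S,$$
where the sum runs over all multi-indices of orders $1,\dots,s-1$. If this polynomial were nonzero, its lowest homogeneous part would have some degree $k<s$. That part would be at least $\kappa|u-v|^k$ in absolute value on an open cone with vertex $v$. The set $\mathcal S$ meets this cone arbitrarily near $v$, which is a contradiction.

So $y\perp\mathbb T_v$. Also $y\perp w_x-w_{\tilde x}$, so $y=0$, and Assumption 4(ii) gives $(\psi,t)=0$. The inequality thus holds at each such triple for some $\Lambda$ and some $\kappa\in\{1,\frac12,\frac13,\dots\}$. One of these countably many choices works on a set of positive measure. ∎

**Lemma A.2.** *Let $\varrho=\varrho_n\le1$ be deterministic.*

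*(i) W.o.p., all errors are at most $\ln n$ in absolute value, and $|\mu_k|\le C$ for all $k$.*

*(ii) $M_1\varepsilon_i=\tilde O(n^{-1/2})$ for $i\in\mathcal I\cup\mathcal P$, where $\varepsilon_i=(\varepsilon_{ik})_k$.*

*(iii) Let $r=t_0(g_u-g_v)+(w_{X_i}-w_{X_j})'\psi+\sum_\alpha t_\alpha G_\alpha(\xi_c,\cdot)$, with $u,v\in\mathcal S$, $i,j\in\mathcal I$ and $c\in\mathcal P$. For $M\in\{M_1,M_2\}$,*
$$|Mr|=\|r\|_*+\tilde O\big(n^{-1/2}|(t_0,\psi,t)|\big).$$

*(iv) $m^{-1}\sum_{k\in\mathcal J_2}R_\varrho(\xi_c,\xi_k)=\tilde O(\varrho^s+\varrho/n)$ for $c\in\mathcal P$.*

*(v) If $\varrho\gg n^{-1/d}$, then w.o.p. each cube of the grid $\varrho\mathbb Z^d$ contains the fixed effects of at most $Cm\varrho^d$ agents of each block.*

*Proof.* Each part uses Bernstein's inequality and a union bound over polynomially many indices.

For (i), the errors are sub-Gaussian. Given the $Z_i$, the quantity $|\mu_k|^2$ is an average of independent sub-exponential variables with bounded means. For (ii), each coordinate of $\sqrt mM_1\varepsilon_i$ is an average of $m$ conditionally independent, centered, sub-exponential terms. In (iv), given $\xi_c$, the terms lie in $[0,C\varrho]$ and have mean at most $C\varrho^s$. In (v), each count is binomial with mean at most $\bar fm\varrho^d$.

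For (iii), first fix $(u,v)$ and a unit coefficient vector, and condition on the characteristics in $\mathcal I\cup\mathcal P$. Let
$$T_a=\big(\langle w_{X_a}'\beta_0+g_{\xi_a},r\rangle,\langle w_{X_a},r\rangle'\big)'.$$
Given $Z_a$, the block of $\sqrt mMr$ belonging to anchor $a$ is an average of i.i.d. sub-Gaussian vectors with mean $T_a$. Hence $|Mr|=(m^{-1}\sum_a|T_a|^2)^{1/2}+\tilde O(n^{-1/2})$.

The variables $|T_a|^2$ are i.i.d. and bounded, with mean $\|r\|_*^2$ and variance at most $C\|r\|_*^2$. Their average is $\|r\|_*^2+\tilde O(n^{-1/2}\|r\|_*+n^{-1})$. Its square root is therefore $\|r\|_*+\tilde O(n^{-1/2})$.

By (i), both $|Mr|$ and $\|r\|_*$ are $C$-Lipschitz in $(u,v)$ and in the coefficients. A net of mesh $1/n$ and homogeneity give uniformity. ∎

**Lemma A.3.** *Let $n^{-1/d}\ll h\ll1$. Let $\chi_{cij}$ be the indicator that $|\xi_i-\xi_c|\le h$, $|\xi_j-\xi_c|\le h$ and $(X_i,X_j,\xi_c)\in\Gamma$. With probability tending to one,*
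$$\bar\chi=\frac1{m^3h^{2d}}\sum_{c\in\mathcal P}\ \sum_{i<j\text{ in }\mathcal I}\chi_{cij}\ge\kappa.$$

*Proof.* Let $f_\xi$ be the marginal density of $\xi$. It is positive $\nu$-almost everywhere. Lebesgue's differentiation theorem and Fatou's lemma give $\liminf\mathbb E\bar\chi\ge\kappa\int_\Gamma f_\xi(v)\,d\nu>0$.

There are $O(m^{6-k})$ pairs of triples that share exactly $k\in\{1,2,3\}$ agents. Both indicators equal one only if all $6-k$ fixed effects are within $4h$ of each other. This has probability $O(h^{d(5-k)})$. Thus $\operatorname{Var}\bar\chi\le Cm^{-1}\sum_{k=1}^3(mh^d)^{1-k}\to0$. ∎

**Lemma A.4.** *Let $z=\sum_kz_k$ and $q=\sum_k|z_k|^2$.*

*(i) If $q\le1/2$, then $|\mathcal K|\le\sqrt2\,e^{-|z|^2/3}$.*

*(ii) If $q\le1/2$, then $|\mathcal K-e^{-|z|^2/2}|\le q$.*

*(iii) If $q\le1/4$, then $|\nabla_{z_k}\mathcal K|\le Ce^{-|z|^2/4}$ for every $k$.*

*Proof.* We use
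$$\mathbb E_\omega\exp\Big(\tfrac12\sum_k(\omega'z_k)^2\Big)=\det\Big(I-\sum_kz_kz_k'\Big)^{-1/2}\le(1-q)^{-1/2}. \tag{A.2}$$

(i) For any real vector $y$, shifting the contour from $\omega$ to $\omega+\iota y$ gives
$$\mathcal K=\mathbb E_\omega\Big[e^{-\iota\omega'y+|y|^2/2}\prod_k(1-y'z_k+\iota\,\omega'z_k)\Big].$$
Every complex $\zeta$ satisfies $|1+\zeta|\le\exp(\operatorname{Re}\zeta+|\zeta|^2/2)$. With (A.2), this yields
$$|\mathcal K|\le(1-q)^{-1/2}\exp\big(-y'z+(1+q)|y|^2/2\big).$$
Take $y=z/(1+q)$.

(ii) For real $t$ we have $|(1+\iota t)e^{-\iota t}-1|\le t^2/2$. Hence
$$\Big|\prod_k(1+\iota\,\omega'z_k)-e^{\iota\omega'z}\Big|\le\exp\Big(\tfrac12\sum_k(\omega'z_k)^2\Big)-1.$$
Take expectations, and use (A.2) and $(1-q)^{-1/2}-1\le q$.

(iii) Since $\mathcal K$ is affine in $z_k$, its derivative along a unit vector $y$ is the difference of its values at $z_k=\pm y/2$. Either substitution keeps $q\le1/2$ and moves $z$ by at most one. Apply (i). ∎

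For the remaining two lemmas and for Section A.2, assume (4.1) and condition on $b$. We may then treat $b$ as nonrandom with $|b-\beta_0|\le\delta$. All bounds are uniform in such $b$.

Write $F_1(u)=M_1g_u$ and $F_2(u)=M_2g_u$. By Lemma A.2, w.o.p. these maps are $C$-Lipschitz and $|V_i|\le C$. Also $S_i=F_1(\xi_i)+\tilde O(\delta+n^{-1/2})$, and this error is $o(h)$. Lemmas A.1(ii) and A.2(iii) now give, w.o.p. and for all $i,l\in\mathcal I\cup\mathcal P$,
$$\kappa|\xi_i-\xi_l|-o(h)\le|S_i-S_l|\le C|\xi_i-\xi_l|+o(h). \tag{A.3}$$
The same holds with $(u,F_1(u))$ in place of $(\xi_i,S_i)$, for all $u\in\mathcal S$.

For a sufficiently small constant $\kappa_1>0$, put
$$e_c(u)=\exp(-\kappa_1|u-\xi_c|^2/h^2),\qquad k_h(t)=h^{-d}\exp\big(-\kappa_1|t|^2/(2h^2)\big).$$
Summing over the cubes of Lemma A.2(v) gives, w.o.p.,
$$\sup_u\sum_{c\in\mathcal P}e_c(u)\le Cmh^d,\qquad \max_c\sum_{i\in\mathcal I}e_c(\xi_i)\le Cmh^d. \tag{A.4}$$
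Since $e_c(u)e_c(v)\le h^dk_h(u-v)$, the first bound implies
$$\frac1{mh^{2d}}\sum_ce_c(u)^2e_c(v)^2\le Ck_h(u-v). \tag{A.5}$$

Let $\mathcal F$ be generated by the characteristics of the agents outside $\mathcal I$ and the errors among them. Statements conditional on $\mathcal F$ are made on the event where all our w.o.p. bounds involving only those agents hold. That event belongs to $\mathcal F$.

Call $i\in\mathcal I$ *regular* if $\max_{k\in\mathcal J_1}|\varepsilon_{ik}|\le\ln n$ and $|M_1\varepsilon_i|\le h$. W.o.p. all agents in $\mathcal I$ are regular. Put $K^\circ_{ci}=K_{ci}\mathbf 1\{i\text{ is regular}\}$, and define the $\mathcal F$-measurable function
$$\bar K_c(u)=\mathcal K\Big(\Big\{\frac{\mu_k(g(u,\xi_k)-D_{ck})}{mh}\Big\}_{k\in\mathcal J_1}\Big),\qquad u\in\mathcal S.$$

**Lemma A.5.** *We have $|K_{ci}^\circ|\le Ce_c(\xi_i)^3$ and $|\bar K_c(u)|\le Ce_c(u)^3$. For every $N$,*
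$$\big|\mathbb E[K_{ci}^\circ|\mathcal F,Z_i]-\bar K_c(\xi_i)\big|\le C(\delta/h)\,e_c(\xi_i)^3+O(n^{-N}).$$

*Proof.* Consider the arguments of $\mathcal K$ that define $\bar K_c(u)$, or $K_{ci}$ for a regular agent with $\xi_i=u$. They satisfy $q\le C\ln^2n/(mh^2)\to0$ and $|z|\ge\kappa|u-\xi_c|/h-C$. Lemma A.4(i) gives the first two bounds.

Given $(\mathcal F,Z_i)$, the $D_{ik}$ are independent across $k\in\mathcal J_1$, and $K_{ci}$ is affine in each of them. Therefore $\mathbb E[K_{ci}|\mathcal F,Z_i]$ is obtained exactly by replacing $D_{ik}$ with its mean $g(\xi_i,\xi_k)+W_{ik}'(\beta_0-b)$.

Deleting the second summand produces $\bar K_c(\xi_i)$. It moves the arguments by amounts whose norms sum to at most $C\delta/h$. The bounds on $q$ and $z$ hold along the connecting segment. By Lemma A.4(iii), the change is at most $C(\delta/h)e_c(\xi_i)^3$.

It remains to account for the truncation. Jensen's inequality, independence and (A.2) give
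$$\mathbb E[K_{ci}^2|\mathcal F,Z_i]\le\mathbb E_\omega\prod_k\Big(1+\frac{C\ln^2n\,(\omega'\mu_k)^2}{m^2h^2}\Big)\le2.$$
Given $(\mathcal F,Z_i)$, each coordinate of $\sqrt mM_1\varepsilon_i$ is sub-Gaussian with scale $C\ln n/\sqrt m$. So $i$ is irregular with conditional probability $O(n^{-2N})$. The Cauchy–Schwarz inequality completes the proof. ∎

Let $Q_c(u)=\Pi_c(F_2(u)-F_2(\xi_c))$. Let $\mathbb D_c$ be the span of the vectors $M_2G_\alpha(\xi_c,\cdot)$.

**Lemma A.6.** *The following hold w.o.p.*

*(i) At most $Cm/\ln n$ pivots are not retained.*

*(ii) For all retained $c$ and all $y$, $|\Pi_cy|\ge\operatorname{dist}(y,\mathbb D_c)-o(1)|y|$.*

*(iii) For all $c$ and all $u\in\mathcal S$, $e_c(u)|Q_c(u)|\le\Delta_n:=(\ln n)^C\tau h/H$.*

*Proof.* (i) By (A.3) and Lemma A.2(v), $\max_l|N_l|\le CmH_0^d$. Cover $\mathcal E$ by $O(H_0^{-d})$ disjoint cubes whose side is a small multiple of $H_0$. By (A.3), $N_l$ contains every pivot in the cube of $l$. The fullest cube shows that $\max_l|N_l|\ge\kappa mH_0^d$.

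A pivot that is not typical lies in a cube with at most $CmH_0^d/\ln n$ pivots. There are thus at most $Cm/\ln n$ such pivots. Repeating the argument for the typical pivots at scale $H$ proves (i). It also gives
$$|N_l|\ge\frac{\kappa mH_0^d}{\ln n}\ \text{ for typical }l,\qquad |\mathcal N_c|\ge\frac{\kappa mH^d}{\ln n}\ \text{ for retained }c. \tag{A.6}$$

(ii) Given all characteristics, the errors on $\mathcal P\times\mathcal J_2$ are independent of the sets $N_l$ and the vectors $\mu_k$. A coordinatewise sub-Gaussian bound shows that the average of $M_2\varepsilon_{l'}$ over $N_l$ is $\tilde O((m|N_l|)^{-1/2})$. For typical $l$ this is $\tilde O(n^{-1}H_0^{-d/2})$.

Fix a retained $c$ and define the $\mathbb D_c$-valued polynomial
$$P(u)=\sum_\alpha M_2G_\alpha(\xi_c,\cdot)\,(u-\xi_c)^\alpha.$$
Let $\bar P_l$ be the average of $P(\xi_{l'})$ over $l'\in N_l$. For $l\in\mathcal N_c$ and $l'\in N_l$, (A.3) gives $|\xi_{l'}-\xi_l|\le CH_0$ and $|\xi_{l'}-\xi_c|\le CH$. Note that $c\in\mathcal N_c$ and $U_{l'}=F_2(\xi_{l'})+V_{l'}(\beta_0-b)+M_2\varepsilon_{l'}$. By Lemma A.2(iv) and (4.1),
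$$\bar U_l-\bar U_c=\bar P_l-\bar P_c+\tilde O\big(\delta+H^s+n^{-1}H_0^{-d/2}\big)=\bar P_l-\bar P_c+o(\tau). \tag{A.7}$$

Let $\Xi$ have columns $(\bar U_l-\bar U_c)/|\mathcal N_c|^{1/2}$, so that $\hat\Sigma_c=\Xi\Xi'$. By (A.7), $\Xi=\Xi_0+\Xi_1$, where $\Xi_0$ has range in $\mathbb D_c$ and $|\Xi_1|=o(\tau)$. By the definition of $\Pi_c$, we can write $(I-\Pi_c)y=\Xi t$ with $|t|\le|y|/\tau$. Then $y-\Xi_0t=\Pi_cy+\Xi_1t$, which proves (ii).

(iii) We may assume that $c$ is retained. Take a unit vector $y$ in the range of $\Pi_c$ and put $\pi=y'P$. Let $B$ be the ball around $\xi_c$ whose radius is a large multiple of $H$, and let $\bar\pi=\sup_B|\pi|$. We show that $\bar\pi\le C\tau/\lambda_n$, where $\lambda_n=(\ln n)^{-2s}$. Assume $\bar\pi>0$.

Norms on polynomials of bounded degree are equivalent, so $\pi$ is $(C\bar\pi/H)$-Lipschitz on $B$. Also $\pi(\xi_c)=0$. Hence $y'(\bar P_l-\bar P_c)=\pi(\xi_l)+O(\bar\pi H_0/H)$. From $y'\hat\Sigma_cy\le\tau^2$ and (A.7),
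$$\Big(\frac1{|\mathcal N_c|}\sum_{l\in\mathcal N_c}\pi(\xi_l)^2\Big)^{1/2}\le2\tau+C\bar\pi H_0/H. \tag{A.8}$$

Suppose that $l\in\mathcal N_c$ has $|\pi(\xi_l)|\le\lambda_n\bar\pi$. Its cube in the grid $\lambda_nH\mathbb Z^d$ then lies in $\{u\in B:|\pi(u)|\le C\lambda_n\bar\pi\}$. By the Remez inequality, that set has volume at most $CH^d\lambda_n^{1/s}=CH^d/\ln^2n$. By Lemma A.2(v), there are at most $CmH^d/\ln^2n$ such pivots. By (A.6), this is less than half of $|\mathcal N_c|$.

The left side of (A.8) is therefore at least $\lambda_n\bar\pi/2$. Since $H_0/H=o(\lambda_n)$, we obtain $\bar\pi\le C\tau/\lambda_n$.

Now let $|u-\xi_c|\le h\ln n$. The Lipschitz bound, maximized over $y$, gives $|\Pi_cP(u)|=\tilde O(\tau h/H)$. By Lemma A.2(iv), the Taylor remainder of $F_2$ is $\tilde O(h^s+h/n)$, which is also $\tilde O(\tau h/H)$. For all other $u$, we have $|Q_c(u)|\le C$ and $e_c(u)\le\exp(-\kappa_1\ln^2n)$. This suffices because $\tau h/H\ge n^{-2}$. ∎

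### A.2 Proof of Theorem 1

Combining the terms $(i,j)$ and $(j,i)$ in (3.1) gives $\hat\beta(b)-\beta_0=\hat A_n^{-1}(\hat B_n+\hat C_n)$, where

$$\begin{aligned}
\hat A_n&=\frac1{m^3h^{2d}}\sum_c\sum_{i<j}K_{ci}K_{cj}(V_i-V_j)'\Pi_c(V_i-V_j),\\
\hat B_n&=\frac1{m^3h^{2d}}\sum_c\sum_{i<j}K_{ci}K_{cj}(V_i-V_j)'\big(Q_c(\xi_i)-Q_c(\xi_j)\big),\\
\hat C_n&=\frac1{m^2}\sum_{i,k}\phi_{ik}\varepsilon_{ik}.
\end{aligned}$$

Lemma A.5 and (A.4) imply that, w.o.p.,
$$\max_{i,k}|\phi_{ik}|\le C,\qquad |\hat A_n|\le C. \tag{A.9}$$

#### A.2.1 Bounding $\hat A_n$ from below

Let $K^+_{ci}=\exp(-|S_i-S_c|^2/(2h^2))$. Lemma A.4(i)–(ii) and (A.3) give, w.o.p.,
$$|K_{ci}-K^+_{ci}|\le C\min\{\ln^2n/(mh^2),\,e_c(\xi_i)^3\}=o(1)\,e_c(\xi_i).$$
By (A.4), replacing $K$ with $K^+$ changes $\hat A_n$ by $o(1)$. After this replacement every summand is positive semidefinite.

Suppose that $\chi_{cij}=1$ and $c$ is retained. Then $K^+_{ci}K^+_{cj}\ge\kappa$ by (A.3). The linear relations among the $G_\alpha(\xi_c,\cdot)$ in $L^2$ hold almost surely at the independent points $\xi_k$, $k\in\mathcal J_2$. So the indices in $\Lambda$ suffice to span $\mathbb D_c$. Lemmas A.1(iii) and A.2(iii) give $\operatorname{dist}((V_i-V_j)\psi,\mathbb D_c)\ge\kappa|\psi|$ for all $\psi$. By Lemma A.6(ii), the summand is at least $\kappa I_p$.

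By (A.4), each pivot contributes at most $C/m$ to $\bar\chi$. The pivots that are not retained thus contribute at most $C/\ln n$ in total. Lemma A.3 now shows that $\lambda_{\min}(\hat A_n)\ge\kappa$ with probability tending to one.

#### A.2.2 Bounding $\hat B_n$

Given $\mathcal F$, the vectors $O_i=(Z_i,(\varepsilon_{ik})_{k\in\mathcal J_1})$, $i\in\mathcal I$, are i.i.d. W.o.p., $\hat B_n$ equals $B_n=m^{-2}\sum_{i<j}\Phi(O_i,O_j)$, where
$$\Phi(O_i,O_j)=\frac1{mh^{2d}}\sum_cK^\circ_{ci}K^\circ_{cj}(V_i-V_j)'\big(Q_c(\xi_i)-Q_c(\xi_j)\big).$$
Here $V_i=V(X_i)$ for a bounded $\mathcal F$-measurable function $V$. All moments in this subsection are conditional on $\mathcal F$.

Lemmas A.5 and A.6(iii), together with (A.5), give $|\Phi|\le C\Delta_nk_h(\xi_i-\xi_j)$. The density of $\xi$ is bounded, so $\mathbb E[|\Phi|\,|O_i]\le C\Delta_n$ and $\mathbb E|\Phi|^2\le C\Delta_n^2h^{-d}$. Summands with no common index are independent. Hence
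$$\mathbb E|B_n-\mathbb EB_n|^2\le C\Delta_n^2\Big(\frac1m+\frac1{m^2h^d}\Big)\le\frac{C\Delta_n^2}m.$$

For the mean, condition also on $(Z_i,Z_j)$. The two weights are then independent. By Lemma A.5, replacing them with $\bar K_c(\xi_i)$ and $\bar K_c(\xi_j)$ changes $\mathbb E\Phi$ by at most $C\Delta_n\delta/h+O(n^{-N})$, for any $N$. With $\tilde X$ an independent copy of $X$, what remains is
$$\mathbb E\iint_{\mathcal S^2}\big(V(X)-V(\tilde X)\big)'\Psi(u,v)\,f(u|X)f(v|\tilde X)\,du\,dv,$$
where
$$\Psi(u,v)=\frac1{mh^{2d}}\sum_c\bar K_c(u)\bar K_c(v)\big(Q_c(u)-Q_c(v)\big).$$

The function $\Psi$ is antisymmetric and does not depend on $(X,\tilde X)$. We may therefore replace the product of densities with
$$\tfrac12\big[f(u|X)f(v|\tilde X)-f(v|X)f(u|\tilde X)\big].$$
The expected absolute value of this expression is at most $\bar f\,\mathbb E|f(u|X)-f(v|X)|$. Also $|\Psi(u,v)|\le C\Delta_nk_h(u-v)$. By Assumption 2, the remaining term is at most
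$$C\Delta_n\int k_h(t)|t|^\gamma dt\le C\Delta_nh^\gamma.$$
Since $m^{-1/2}\le h\le h^\gamma$, we conclude that $\hat B_n=O_p(\Delta_n(h^\gamma+\delta/h))=O_p(r_n)$.

#### A.2.3 The limit law of $\hat C_n$

Condition on all characteristics and on all errors outside $\mathcal I\times\mathcal J_2$. This fixes the $\phi_{ik}$ and $\hat A_n$. Then $m\hat C_n$ is a sum of independent centered vectors with covariance
$$\Omega_n=\frac1{m^2}\sum_{i,k}\phi_{ik}\phi_{ik}'\,\mathbb E[\varepsilon_{ik}^2|Z_i,Z_k].$$
By (A.9), $|\Omega_n|\le C$, so $\hat C_n=O_p(n^{-1})$. This proves (4.2).

Now assume (4.3) and $r_n=o(n^{-1})$. With probability tending to one, every unit vector $\psi$ satisfies
$$\kappa\le\psi'\hat A_n\psi\le C\Big(m^{-2}\sum_{i,k}(\psi'\phi_{ik})^2\Big)^{1/2}.$$
Thus $\lambda_{\min}(\Omega_n)\ge\kappa$. For $\mathbb V=m^{-2}\hat A_n^{-1}\Omega_n\hat A_n^{-1}$, the eigenvalues of $m^2\mathbb V$ lie in $[\kappa,C]$.

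The vector $\mathbb V^{-1/2}\hat A_n^{-1}\hat C_n$ has conditional covariance $I_p$. It has $m^2$ summands, each at most $C|\varepsilon_{ik}|/m$ in norm, so their third moments sum to $O(m^{-1})$. The Berry–Esseen bound, applied conditionally to each linear combination, shows that it converges to $N(0,I_p)$. The term $\mathbb V^{-1/2}\hat A_n^{-1}\hat B_n$ is $O_p(nr_n)=o_p(1)$.

#### A.2.4 Consistency of $\hat{\mathbb V}$

Fix $\varrho>0$ and cover $\mathcal S$ by finitely many balls of radius $\varrho$ centered in $\mathcal S$. Each has positive probability. With probability tending to one, each therefore contains at least $\lceil\sqrt m\rceil$ pivots. By (A.3), every pivot used in $\hat\varepsilon_{ik}$ is then within $C\varrho$ of $\xi_i$.

These pivots are chosen without using the errors on $\mathcal P\times\mathcal J_2$. The averages of their errors are thus $\tilde O(m^{-1/4})$. Hence
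$$\max_{i,k}|\hat\varepsilon_{ik}-\varepsilon_{ik}|\le C(\varrho+\delta)+o_p(1).$$
Since $\varrho$ is arbitrary, the left side is $o_p(1)$. By (A.9) and the conditional Chebyshev inequality for the $\varepsilon_{ik}^2$, we get $\hat\Omega_n-\Omega_n=o_p(1)$. So $m^2(\hat{\mathbb V}-\mathbb V)=o_p(1)$, and Slutsky's lemma completes the proof. ∎

### A.3 Proof of Lemma 2

Consider a pair that meets the eigenvalue requirement in Section 3.2. Put
$$t=|\xi_i-\xi_j|,\quad \psi=\hat b_{ij}-\beta_0,\quad \Delta w=w_{X_i}-w_{X_j},\quad r=g_{\xi_i}-g_{\xi_j}-\Delta w'\psi.$$
The sample moments in the pair's normal equations are within $\tilde O(n^{-1/2})$ of their expectations given $(Z_i,Z_j)$. Together with Lemma A.2(ii)–(iii), this gives
$$|\psi|=\tilde O(t+n^{-1/2}),\qquad \langle\Delta w,r\rangle=\tilde O(n^{-1/2}),\qquad \hat d^*_{ij}=\|r\|_*+\tilde O(n^{-1/2}).$$
In particular, $\hat d^*_{ij}=\tilde O(t+n^{-1/2})$.

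If the pair is admissible, Assumption 4(i) gives $\|r\|\ge\kappa_0t$. We have $\|r\|^2=\langle r,g_{\xi_i}-g_{\xi_j}\rangle-\langle\Delta w,r\rangle'\psi$. Lemma A.1(i), with $\kappa_0/2$ as its small constant, gives
$$\kappa_0^2t^2/2\le\|r\|^2/2\le Ct\|r\|_*+\tilde O\big(n^{-1/2}(t+n^{-1/2})\big).$$
It follows that $t$, and hence $|\psi|$, is $\tilde O(\hat d^*_{ij}+n^{-1/2})$ for every admissible pair.

Finally, take $\eta<\vartheta$ and apply Lemma A.3 with $h=n^{-\vartheta+\eta/2}$. With probability tending to one, some $\chi_{cij}$ equals one. That pair has $t\le2h$. By Lemma A.1(iii), the population second moment matrix of its $\Delta w$ is at least $\kappa I_p$. The pair thus meets the eigenvalue requirement and has $|\psi|=\tilde O(h)$. Since $\beta_0$ is interior to $\mathcal B$, it is admissible.

The minimum of $\hat d^*_{ij}$ is therefore at most $(\ln n)^Ch$ with probability tending to one. The same bound, with a larger $C$, holds for $|\hat\beta^{(0)}-\beta_0|$. ∎

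### A.4 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Here $\vartheta=1/2$ and $n^{-1}H_0^{-d/2}\le n^{-0.6}$. By Lemma 2, the first update satisfies the hypotheses of Theorem 1 with $\delta=n^{-0.495}$. Its remainder is $r_n=O((\ln n)^Cn^{-0.735})$.

The second update therefore satisfies them with $\delta=n^{-0.73}$. Its remainder is
$$r_n=(\ln n)^Cn^{-0.29}(n^{-0.8}+n^{-0.73})=o(n^{-1}).$$
This proves (i) and (ii).

For (iii), consider the laws of $(\{Z_i\},\{Y_{ij}\})$ under $\beta_0$ and $\beta_1$. Their Kullback–Leibler divergence is at most $\frac12\binom n2\bar w^2|\beta_1-\beta_0|^2\le\frac14$. By Pinsker's inequality, their total variation distance is below $1/2$. The events $\{|\tilde\beta-\beta_j|<1/(2\bar wn)\}$, $j=0,1$, are disjoint. So the two probabilities in (iii) sum to at least $1/2$. ∎

*Proof of Theorem 3.* Choose $0<\eta\le\theta/12$ with $\rho-6s\eta>\rho'$. Put $L=\lceil1/\eta\rceil+1$ and

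$$\begin{gathered}
h=n^{-\vartheta+2\eta},\qquad H_0=n^{-\theta+5\eta},\qquad H=n^{-\theta+6\eta},\\
\delta_*=n^\eta\max\{n^{-1},n^{-\rho+6s\eta}\},\qquad \delta_\ell=\max\{n^{-\vartheta+\eta-\ell\eta},\delta_*\},\qquad \tau_\ell=n^\eta(\delta_{\ell-1}+H^s).
\end{gathered} \tag{A.10}$$

Update $\ell$ uses $\tau=\tau_\ell$. We have $\theta\le\vartheta$, $\theta(s+d/2)\le1$ and $\rho-6s\eta\ge\vartheta$. These give $h\le H_0$, $n^{-1}H_0^{-d/2}\le H^s$ and $\delta_\ell\le n^{-\vartheta+\eta}$, respectively. So (4.1) holds in update $\ell$ with $\delta=\delta_{\ell-1}$.

Both $h/H$ and $H$ are at most $n^{-4\eta}$. The remainder in update $\ell$ thus satisfies
$$r_n\le n^{2\eta}\Big(\frac{2h}H\delta_{\ell-1}+H\delta_{\ell-1}+H^{s-1}h^{1+\gamma}\Big)\le3n^{-2\eta}\delta_{\ell-1}+n^{-\rho+6s\eta}.$$
Since $\delta_\ell\ge n^{-\eta}\delta_{\ell-1}$, we have $n^{-1}+r_n=o(\delta_\ell)$. Lemma 2, Theorem 1 and induction give $\mathbb P(|\hat\beta^{(\ell)}-\beta_0|\le\delta_\ell)\to1$ for each $\ell\le L$.

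Finally, $\delta_{L-1}=\delta_*$. The last update therefore has $r_n=O(n^{-1-\eta}+n^{-\rho'})$. Theorem 1 gives both conclusions. ∎

### A.5 Proof of Lemma 1

Z1 and Z2 are Assumption 1. We recall each of the other conditions as it is used.

*Assumption 2.* Z3 states that $d=1$ and that the conditional densities are uniformly bounded. It also makes them uniformly Lipschitz on every interval in $\mathcal E$ on which they are continuous. Finally, for small $\varrho$, the points within $\varrho$ of a discontinuity have conditional probability at most $C\varrho$.

It suffices to treat small $t$. Since densities integrate to one,
$$\int|f(u+t|x)-f(u|x)|\,du=2\int_{\mathcal E}\big(f(u|x)-f(u+t|x)\big)_+du.$$
The points within $2|t|$ of a discontinuity contribute at most $C|t|$. At all other points the integrand is at most $C|t|$. If the segment from $u$ to $u+t$ leaves $\mathcal E$, apply the Lipschitz bound up to the first exit point, where the density vanishes by continuity. Thus $\gamma=1$.

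*Assumption 3.* Z6 provides a bounded $G$ such that, for small $\varrho$, $R_\varrho(v,\xi)\le C\varrho^2$ whenever $|\xi-v|>\varrho$. The remaining values of $\xi$ have probability at most $2\bar f\varrho$, and there $R_\varrho\le C\varrho$. So $\mathbb ER_\varrho\le C\varrho^2$.

Adding the expansions at $u$ and at $v$, with $\varrho=|u-v|$, gives
$$\varrho\,|G(u,\xi)-G(v,\xi)|\le R_\varrho(u,\xi)+R_\varrho(v,\xi).$$
Hence $v\mapsto G(v,\cdot)$ is Lipschitz into $L^1$. Since $G$ is bounded, the map is continuous into $L^2$.

*Assumption 4(i).* Z4(iii) gives $d_{ij}^2\ge\kappa|\xi_i-\xi_j|^2-C|\xi_i-\xi_j|^3$. Z4(ii) bounds $d_{ij}$ away from zero whenever $|\xi_i-\xi_j|$ is bounded away from zero. As $\mathcal E$ is bounded, $d_{ij}\ge\kappa_0|\xi_i-\xi_j|$ follows.

*Assumption 4(ii).* Z4(i) implies that, on a set of positive $\nu$-measure, the components of $w_x-w_{\tilde x}$ are linearly independent in $L^2$. Let $E=\{u:f(u|x)f(u|\tilde x)>0\}$. For almost every $(x,\tilde x)$, Assumption 4(i) gives
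$$\|g_u-g_v-(w_x-w_{\tilde x})'(\beta-\beta_0)\|\ge\kappa_0|u-v|\qquad\text{for all }\beta\in\mathcal B$$
at almost all $(u,v)\in E^2$. By continuity, it holds at all pairs of density points of $E$.

Fix a density point $v$ and a vector $\psi$. Take $\beta=\beta_0+(u-v)\psi$, and let $u\to v$ through density points. By (A.1),
$$\|G(v,\cdot)-(w_x-w_{\tilde x})'\psi\|\ge\kappa_0.$$
So $G(v,\cdot)$ is not in the span of the components of $w_x-w_{\tilde x}$. Together with their linear independence, this proves Assumption 4(ii). ∎

### A.6 Bernstein and Remez inequalities

**Bernstein inequality** (Boucheron, Lugosi and Massart, 2013, Corollary 2.11). Let $\zeta_1,\dots,\zeta_m$ be independent. Suppose that $m^{-1}\sum_k\mathbb E|\zeta_k|^j\le j!\,\sigma^2a^{j-2}/2$ for all integers $j\ge2$. Then, for $t>0$,
$$\mathbb P\Big(\Big|\frac1m\sum_k(\zeta_k-\mathbb E\zeta_k)\Big|\ge t\Big)\le2\exp\Big(-\frac{mt^2}{2(\sigma^2+at)}\Big).$$

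**Remez inequality** (Brudnyi and Ganzburg, 1973). Let $B\subset\mathbb R^d$ be a convex body, and let $E\subset B$ be measurable with positive volume. Every real polynomial $\pi$ of degree at most $s$ satisfies
$$\sup_B|\pi|\le\Big(\frac{4d\operatorname{vol}B}{\operatorname{vol}E}\Big)^s\sup_E|\pi|.$$

## Appendix B: Illustration of the Assumptions

Let $X$ take both values in $\{0,1\}$, and let $w(x,\tilde x)=\mathbf 1\{x=\tilde x\}$. Let $\mathcal E=[0,1]^d$. Suppose that the two conditional densities of $\xi$ are Lipschitz and bounded away from zero on $\mathcal E$. Then Assumption 2 holds with $\gamma=1$.

The function $w_1-w_0=2X-1$ makes a positive angle with the subspace of $L^2$ formed by the functions of $\xi$. So Assumption 4(ii) holds for every $s$. For the same reason, Assumption 4(i) with $\mathcal B=\mathbb R^p$ reduces to $\|g_u-g_v\|\ge\kappa|u-v|$. This holds in each of the following cases.

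- **Distance homophily.** Let $d=1$ and $g(u,v)=-|u-v|$. The difference $g_u-g_v$ equals $\pm|u-v|$ outside the interval between $u$ and $v$, and it is linear inside. Assumption 3 holds with $s=2$, so Theorem 2 applies.

- **Degree heterogeneity with quadratic homophily.** Let $g(u,v)=u_1+v_1-\sum_{j=2}^d(u_j-v_j)^2$. Up to a fixed function, $g_u$ is affine with coefficients $(u_1-\sum_{j\ge2}u_j^2,2u_2,\dots,2u_d)$. These are bi-Lipschitz in $u$.

- **A kernel of infinite rank.** Let $g(u,v)=\exp(-|u-v|^2)$. The map $u\mapsto g_u$ is a smooth injective immersion of a compact set, so it is bi-Lipschitz.

In the last two cases Assumption 3 holds for every $s$. Under (4.3), Theorem 3 then gives normal inference at the rate $n^{-1}$ in every dimension.
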